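\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\branch}{\bm{\beta}}
\renewcommand{\epsilon}{\varepsilon}

\title{Sharp Sensor Rates for Variable-Input Deep Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

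\begin{document}
\maketitle

\begin{abstract}
Variable-Input Deep Operator Networks (VIDONs) approximate operators from $m$ randomly placed sensors. Their known error bound requires a bounded covariance eigenbasis, caps $m$ in advance, and loses a factor $\log m$ in the number of sensors. We determine the sharp dependence on $m$. For an $\alpha$-H\"older operator, one VIDON achieves, for all $m$ at once, a mean-square sensor error of order $(\sum_j\lambda_je^{-cm/\kappa_j})^{\alpha}$. Here $\lambda_j$ are the second moments of the input in an arbitrary orthonormal system, and $\kappa_j$ is the supremum of its $j$-th inverse Christoffel function. For eigenbases with $\kappa_j=O(j)$, the bound also holds almost surely for large $m$, with the sum restricted to $j>cm/\log m$. For every spectrum, both bounds are matched, up to the values of the constants, by lower bounds for all methods. In particular, the logarithm disappears for algebraic spectra and is necessary for exponential ones. The main tool is a dimension-free error estimate for a multilevel decoder that uses the same sensors on every level.
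\end{abstract}

\section{Introduction}

An operator network has to predict a function from finitely many measurements of another function. In a DeepONet \cite{deeponets}, these measurements are point values at sensors that are fixed once and for all. Measured data often have a different form, with the number and position of the sensors changing between inputs. Prasthofer, De Ryck and Mishra \cite{PDM} introduced the \emph{Variable-Input Deep Operator Network} (VIDON) for such data.

Their main result \cite[Theorem 3.1]{PDM} concerns an $\alpha$-H\"older operator with values in $H^s$ and an input measure whose covariance operator has eigenvalues $\lambda_j$ and uniformly bounded eigenfunctions. Given $M$ and $p$, it provides a VIDON with $p$ trunk nets whose error with $m\le M$ uniform random sensors is almost surely of order
\begin{equation}\label{eq:old}
\Big(\sum\nolimits_{j>m/(C\log m)}\lambda_j\Big)^{\alpha/2}+p^{-s/d}.
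\end{equation}
The first term comes from the analysis of random encoders by Lanthaler, Mishra and Karniadakis \cite{LMK}.

This estimate has three limitations. It counts every mode beyond $m/(C\log m)$ as entirely lost, although $m$ values are observed. It excludes eigenbases such as wavelets and Legendre polynomials. Finally, the network depends on $M$, because the proof pools $M$ features \cite{wagstaff}, so the guarantee ends when more sensors are supplied than were planned.

We remove all three limitations. After recalling the architecture in Section \ref{sec:2}, we prove in Section \ref{sec:3} that the $j$-th mode enters the error with weight $e^{-cm/\kappa_j}$, where $\kappa_j$ is of order $j$ for a bounded basis. This holds for one network and all $m\in\N$. We also prove an almost sure version, which inserts these weights into \eqref{eq:old}, and we show that both estimates are sharp for every sequence of eigenvalues. Section \ref{sec:4} lists the resulting rates. Complete proofs are in the supplementary material ({\bf SM}).

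\section{Variable-Input Deep Operator Networks}\label{sec:2}

\paragraph{Setting.} Let $D,U\subset\R^d$ be compact sets of positive volume, and let $\rho$ be the uniform probability measure on $D$. We write $L^2=L^2(D,\rho)$, with norm $\|\cdot\|$. The input $u$ has law $\mu$, a probability measure with finite second moment on a Borel set $\cX\subset L^2$. We assume that $\cG:\cX\to H^s(U)$ satisfies, for some $\alpha\in(0,1]$ and $s>0$,
\begin{equation}\label{eq:G}
\|\cG(u)-\cG(v)\|_{L^2(U)}\le L\|u-v\|^\alpha,\qquad B^2:=\int\|\cG(u)\|_{H^s(U)}^2\,d\mu(u)<\infty.
\end{equation}
Every $\alpha$-H\"older map into $H^s(U)$ has these properties. Functions are real-valued; for systems see {\bf SM} Remark \ref{rem:vector}.

\paragraph{Random sensors.} The sensors $x_1,x_2,\ldots$ are independent, have law $\rho$, and are independent of $u$. The encoder is $\cE_m(u)=\{(x_i,u(x_i))\}_{i=1}^m$, and $\cF_m$ is the $\sigma$-algebra generated by these $m$ pairs. We write $\E_\mu$ for integration in $u$ with the sensors held fixed, and $\E$ for the full expectation. The error of a map $\cN$ is
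\[
\Err_m(\cN)=\Big(\E_\mu\|\cG(u)-\cN(\cE_m(u))\|_{L^2(U)}^2\Big)^{1/2}.
\]
This random variable is the quantity estimated in \eqref{eq:old}. If every input comes with new sensors, the mean-square error is $\E\,\Err_m(\cN)^2$.

\paragraph{The architecture.} A VIDON \cite{PDM} is built from multilayer perceptrons (MLPs), for which we use the activation $\tanh$ and allow affine maps. It embeds each measurement as $\psi_i=\Psi_c(x_i)+\Psi_v(u(x_i))\in\R^{d_{enc}}$ and forms $H$ heads
\[
\nu^{(\ell)}=\sum_{i=1}^m\frac{\exp(\tilde\omega^{(\ell)}(\psi_i)/\sqrt{d_{enc}})}{\sum_{k=1}^m\exp(\tilde\omega^{(\ell)}(\psi_k)/\sqrt{d_{enc}})}\,\tilde\nu^{(\ell)}(\psi_i)\in\R^p.
\]
With the branch net $\branch=\Phi(\nu^{(1)},\ldots,\nu^{(H)})\in\R^p$ and trunk nets $\tau_k$, its output is
\begin{equation}\label{eq:vidon}
\cN(\cE_m(u))=\tau_0+\sum_{k=1}^p\beta_k(\cE_m(u))\,\tau_k.
\end{equation}
Here $\Psi_c,\Psi_v,\tilde\omega^{(\ell)},\tilde\nu^{(\ell)},\Phi,\tau_k$ are MLPs. None of them receives $m$ as an input.

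\paragraph{Spectral quantities.} Let $(\phi_j)_{j\ge1}$ be a finite or infinite orthonormal system in $L^2$ whose closed span has $\mu$-measure one. Set
\begin{equation}\label{eq:lk}
\lambda_j=\int\langle u,\phi_j\rangle^2\,d\mu(u),\qquad
\kappa_j=\Big\|\sum_{i\le j}\phi_i^2\Big\|_{L^\infty}\in[j,\infty],
\end{equation}
with the convention $m/\infty=0$. For the sharp almost sure bound we use the following condition, in which the covariance operator is $\int u\otimes u\,d\mu$.
\begin{equation}\label{eq:E}
\text{The $\phi_j$ are covariance eigenfunctions,}\quad\lambda_1\ge\lambda_2\ge\cdots,\quad\kappa_j\le Kj.\tag{E}
\end{equation}
A bounded eigenbasis satisfies \eqref{eq:E} with $K=\sup_j\|\phi_j\|_{L^\infty}^2$.

\paragraph{Related work.} The closest results are \eqref{eq:old} and the encoding estimate behind it \cite[Theorem 3.9 of the arXiv version]{LMK}. The later set-based architecture SetONet \cite{setonet} has a universality theorem for fixed sensors. Deep sets \cite{zaheer} have been used to approximate Bayes estimators \cite{SZH}, and their transfer between sample sizes is studied in \cite{wehenkel}. We treat mean pooling as a function of the empirical measure, as in \cite{pevny}, and use a Lusin-type argument, as in \cite[Theorem 3.1]{LMK}.

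Recovery of $u$ itself from random values has a large literature. The least squares analysis of Cohen, Davenport and Leviatan \cite{CDL} requires $m\gtrsim\kappa_n\log m$ for $n$ modes. A logarithm also appears in the high-probability bounds of Krieg and Ullrich \cite{KU,U}; see the surveys \cite{SU,KUsurvey}. It can be avoided with specially designed, dependent points \cite{CD,ChD}, and with independent points for certain isotropic Sobolev classes \cite{KS}.

Our decoder is a variant of the multilevel Monte Carlo method of Wasilkowski and Wo\'zniakowski \cite{WW} and Krieg \cite{krieg}; related iterations are analysed in \cite{GNT}. Krieg obtains optimal mean-square rates, with no logarithm, under a doubling condition on the approximation errors. He samples from Christoffel densities, which are uniform for the Fourier basis. Thus the \emph{mean-square} recovery rate for algebraic spectra with $\kappa_j=O(j)$ is essentially his. His method draws new points on each level and is tuned to the decay of the errors. We use all sensors on all levels, and obtain one decoder with sharp weights for arbitrary $(\lambda_j)$ and $(\kappa_j)$. To our knowledge this estimate, its almost sure counterpart and the matching lower bounds are new.

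\section{Rigorous analysis of the sensor error}\label{sec:3}

\paragraph{Universal approximation theorem.} Our main result is proved in {\bf SM} \ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $\cG$ satisfy \eqref{eq:G}. There are VIDONs $\cN_p$, $p\in\N$, of the form \eqref{eq:vidon} and a constant $C=C(s,U)$ with the following properties.
\begin{enumerate}
\item[(a)] For every system $(\phi_j)$ as in \eqref{eq:lk} and all $m,p\in\N$,
\begin{equation}\label{eq:mean}
\big(\E\,\Err_m(\cN_p)^2\big)^{1/2}\le L\Big(8\sum_j\lambda_j\,e^{-m/(37\kappa_j)}\Big)^{\alpha/2}+CBp^{-s/d}.
\end{equation}
\item[(b)] Under \eqref{eq:E}, with probability one there is $m_0$ such that for all $m\ge m_0$ and all $p\in\N$,
\begin{equation}\label{eq:as}
\Err_m(\cN_p)\le L\Big(17\sum_{j>m/(512K\log m)}\lambda_j\,e^{-m/(2048Kj)}\Big)^{\alpha/2}+CBp^{-s/d}.
\end{equation}
\end{enumerate}
\end{theorem}

Replacing the exponentials in \eqref{eq:as} by one gives \eqref{eq:old}, under weaker hypotheses and with no cap on $m$. A threshold $m_0$ is also present in the estimate of \cite{LMK} on which \eqref{eq:old} rests. It accounts for the possibility that the first sensors all fall in a small set. For common spectra the sums are easily evaluated ({\bf SM} \ref{pf:cor}).

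\begin{corollary}\label{cor:rates}
If $\lambda_j\lesssim j^{-b}$ with $b>1$ and $\kappa_j\lesssim j^\theta$, the first term in \eqref{eq:mean} is $O(m^{-\alpha(b-1)/(2\theta)})$. If \eqref{eq:E} also holds, then almost surely, for all large $m$ and all $p$,
\[
\Err_m(\cN_p)\lesssim m^{-\alpha(b-1)/2}+p^{-s/d}.
\]
If \eqref{eq:E} holds and $\lambda_j\lesssim e^{-j^b}$ with $b>0$, the first terms in \eqref{eq:mean} and \eqref{eq:as} are $O(e^{-cm^{b/(b+1)}})$ and $O(e^{-c(m/\log m)^b})$, respectively, for some $c>0$.
\end{corollary}

\paragraph{Lower bounds.} Both the weights and the cutoff are optimal, up to the constants in them. In the next theorem ({\bf SM} \ref{pf:lower}), the measure and the operator do not depend on $m$.

\begin{theorem}\label{thm:lower}
Let $D=U=[0,1]^d$, $\alpha\in(0,1]$, and let $\lambda_j\ge0$ be summable. In each case below there are a centred measure $\mu$ with covariance $\sum_j\lambda_j\phi_j\otimes\phi_j$, for an orthonormal system $(\phi_j)$, and an operator $\cG$ into the constant functions that satisfies \eqref{eq:G} with $L=1$. The bounds hold for all Borel maps $\cN$, with $c_\alpha>0$ depending only on $\alpha$.
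\begin{enumerate}
\item[(a)] Given any nondecreasing real sequence $k_j\ge j$, one can arrange that $k_j\le\kappa_j\le4k_j$ and, for all $m$,
\[
\E\,\Err_m(\cN)^2\ge c_\alpha\Big(\sum_j\lambda_j\,e^{-8m/(\alpha\kappa_j)}\Big)^\alpha.
\]
\item[(b)] If $(\lambda_j)$ is nonincreasing, one can arrange that $|\phi_j|=1$ and that almost surely, for all large $m$,
\[
\Err_m(\cN)^2\ge c_\alpha\Big(\sum_{j>32m/\log m}\lambda_j\,e^{-8m/(\alpha j)}\Big)^\alpha.
\]
For all $m$, the same bound holds for $\E\,\Err_m(\cN)^2$ with the sum taken over $j\ge3$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} rests on three results, which we now state. The first two bound the smallest error with which the input can be decoded,
\begin{equation}\label{eq:rm}
r_m=\E_\mu\big\|u-\E[u\mid\cF_m]\big\|^2.
\end{equation}

\paragraph{A decoder that reuses its sensors.} Fix $m$. For $t\in\N$ define
\[
V_t=\operatorname{span}\Big\{\phi_j:\kappa_j\le\frac m{25t}\Big\},\qquad
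\widehat P_tf=\sum_{\phi_j\in V_t}\Big(\frac1m\sum_{i=1}^mf(x_i)\phi_j(x_i)\Big)\phi_j.
\]
These spaces are finite-dimensional, and $V_1\supset V_2\supset\cdots\supset V_m=\{0\}$. We correct the residual once on each level, from coarse to fine:
\begin{equation}\label{eq:decoder}
v_m=0,\qquad v_t=v_{t+1}+\widehat P_t(u-v_{t+1})\quad(t=m-1,\ldots,1),\qquad\cD_mu=v_1.
\end{equation}
The result is linear in $u(x_1),\ldots,u(x_m)$, and the construction does not involve $\mu$.

\begin{theorem}\label{thm:decoder}
Let $(\phi_j)$ be an orthonormal system on any probability space $(D,\rho)$. For every $u$ in its closed span and every $m\in\N$,
\[
\E\|u-\cD_mu\|^2\le8\sum_j\langle u,\phi_j\rangle^2\,e^{-m/(37\kappa_j)}.
\]
\end{theorem}

The difficulty is that the residual depends on the sensors at which it is next evaluated. We measure this dependence by the degree in the Hoeffding decomposition. On a term of degree $r$, the step on level $t$ costs a factor $2\sqrt a+a$, where $a=(r+1)/(25t)$. Individual steps may therefore amplify the error. Along a chain of $q$ steps, however, both $r+1$ and $t$ run through $1,\ldots,q$, and the two factorials cancel. The proof is in {\bf SM} \ref{pf:decoder}.

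\paragraph{Fixed sensors.} Markov's inequality is too weak to turn Theorem \ref{thm:decoder} into \eqref{eq:as}. We instead cap the large eigenvalues, after which each sensor has a small influence on the optimal linear decoding error. With high probability, the cap changes this error by at most a factor two. This gives the following estimate ({\bf SM} \ref{pf:fixed}).

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:E}. There is $m_1=m_1(K)$ such that for each $m\ge m_1$, with probability at least $1-5m^{-2}$,
\[
r_m\le17\sum_{j>m/(512K\log m)}\lambda_j\,e^{-m/(2048Kj)}.
\]
\end{theorem}

\paragraph{One network for all numbers of sensors.} Finally, a branch net with finitely many heads can follow the optimal predictor along the whole sensor sequence ({\bf SM} \ref{pf:net}).

\begin{theorem}\label{thm:net}
Let $Y\in L^2(\mu;\R^p)$, $Y_m=\E[Y(u)\mid\cF_m]$ and $\epsilon>0$. There is a VIDON branch net $\branch$ with bounded range such that
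\[
\E\sup_{m\in\N}|\branch(\cE_m(u))-Y_m|^2\le\epsilon^2
\]
and, almost surely, $\limsup_{m\to\infty}\E_\mu|\branch(\cE_m(u))-Y_m|^2\le\epsilon^2$.
\end{theorem}

\section{Examples}\label{sec:4}

\paragraph{Setting.} Table \ref{tab:rates} compares the sums that control the sensor error. Apart from the entry containing $\log\log m$, which comes from {\bf SM} Remark \ref{rem:loglog}, all entries in the last two columns are matched by Theorem \ref{thm:lower}, up to the value of $c$.

\begin{table}[h]
\centering
\caption{Order of the sensor term before taking the power $\alpha/2$. A dash means that the result does not apply.}\label{tab:rates}
\medskip
\begin{tabular}{llccc}
\toprule
$\lambda_j$ & Eigenbasis & Bound \eqref{eq:old} & Here, almost surely & Here, mean square\\
\midrule
$j^{-b}$ & bounded & $(m/\log m)^{1-b}$ & $m^{1-b}$ & $m^{1-b}$\\
$j^{-b}$ & $\kappa_j\asymp j$ & -- & $m^{1-b}$ & $m^{1-b}$\\
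$j^{-b}$ & $\kappa_j\asymp j^\theta$, $\theta>1$ & -- & $(m/\log\log m)^{(1-b)/\theta}$ & $m^{(1-b)/\theta}$\\
$e^{-j^b}$ & bounded & $e^{-c(m/\log m)^b}$ & $e^{-c(m/\log m)^b}$ & $e^{-cm^{b/(b+1)}}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Periodic random fields.} The Darcy and Navier--Stokes experiments in \cite{PDM} use Gaussian inputs on the two-dimensional torus, with covariances proportional to $(-\Delta+9I)^{-2}$ and $(-\Delta+49I)^{-5/2}$. These have $b=2$ and $b=5/2$. For any operator satisfying \eqref{eq:G} on such inputs, the almost sure sensor error is $O(m^{-\alpha/2})$ and $O(m^{-3\alpha/4})$, respectively. The same holds for non-Gaussian inputs with these covariances.

\paragraph{Unbounded bases.} The Haar basis on an interval has $\kappa_j\le2j$ and belongs to the second row. The Legendre basis has $\kappa_j=j^2$ and belongs to the third. If the eigenfunctions are unknown, \eqref{eq:mean} can be applied in any convenient basis, since the networks do not depend on that choice.

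\section{Discussion}

For H\"older operators, the sequences $(\lambda_j)$ and $(\kappa_j)$ determine the worst-case mean-square error caused by independent sensors, up to constant factors in the error and in $m$. A single VIDON attains this error for all $m$, up to the trunk error. Under \eqref{eq:E} the almost sure error is determined as well. The two can differ greatly, because for exponential spectra the mean square is governed by rare sensor configurations.

Several questions remain. Like \cite[Theorem 3.1]{PDM}, our theorem is an existence result with no bound on the network size, and it leaves the term $p^{-s/d}$ unchanged. The lower bounds concern the worst measure with given spectral data, so particular measures may allow faster rates. We have not optimized the numerical constants or treated measurement noise.

\begin{thebibliography}{99}
\small
\bibitem{ChD} A.~Chkifa and M.~Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
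\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.
\bibitem{CD} A.~Cohen and M.~Dolbeault. Optimal pointwise sampling for $L^2$ approximation. arXiv:2105.05545, 2021.
\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.
\bibitem{GNT} R.~Gruhlke, A.~Nouy, and P.~Trunschke. Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113, 2024.
\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.}, 49:385--403, 2019.
\bibitem{KS} D.~Krieg and M.~Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44, 2024.
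\bibitem{KU} D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.}, 21:1141--1151, 2021.
\bibitem{KUsurvey} D.~Krieg and M.~Ullrich. Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066, 2026.
\bibitem{LMK} S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6(1):tnac001, 2022. arXiv:2102.09618.
\bibitem{deeponets} L.~Lu, P.~Jin, and G.~E. Karniadakis. DeepONet: Learning nonlinear operators for identifying differential equations based on the universal approximation theorem of operators. arXiv:1910.03193, 2019.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{meyer} P.-A. Meyer. \emph{Quantum Probability for Probabilists}. Lecture Notes in Mathematics 1538. Springer, 1993.
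\bibitem{pevny} T.~Pevn\'y and V.~Kova\v{r}\'ik. Approximation capability of neural networks on spaces of probability measures and tree-structured domains. arXiv:1906.00764, 2019.
\bibitem{PDM} M.~Prasthofer, T.~De Ryck, and S.~Mishra. Variable-input deep operator networks. arXiv:2205.11404, 2022.
\bibitem{SZH} M.~Sainsbury-Dale, A.~Zammit-Mangion, and R.~Huser. Likelihood-free parameter estimation with neural Bayes estimators. arXiv:2208.12942, 2022.
\bibitem{SU} M.~Sonnleitner and M.~Ullrich. On the power of iid information for linear approximation. arXiv:2310.12740, 2023.
\bibitem{setonet} S.~Tretiakov et al. SetONet: A set-based operator network for solving PDEs with variable-input sampling. arXiv:2505.04738, 2025.
\bibitem{U} M.~Ullrich. On the worst-case error of least squares algorithms for $L_2$-approximation with high probability. \emph{J. Complexity}, 60:101484, 2020.
\bibitem{wagstaff} E.~Wagstaff, F.~Fuchs, M.~Engelcke, I.~Posner, and M.~A. Osborne. On the limitations of representing functions on sets. In \emph{ICML}, 2019.
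\bibitem{WW} G.~W. Wasilkowski and H.~Wo\'zniakowski. The power of standard information for multivariate approximation in the randomized setting. \emph{Math. Comp.}, 76:965--988, 2007.
\bibitem{wehenkel} A.~Wehenkel, M.~Kagan, L.~Heinrich, and C.~Pollard. It just takes two: Scaling amortized inference to large sets. arXiv:2605.07972, 2026.
\bibitem{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Notation and preliminaries}

\subsection{Conventions}

We write $(f\otimes g)h=\langle g,h\rangle f$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Logarithms are natural unless a base is shown. We fix a jointly Borel version of $(u,x)\mapsto u(x)$, for example the limit of the averages of $u$ over shrinking balls, set to zero where no finite limit exists. The $\phi_j$ are represented by Borel functions for which $\sum_{i\le j}\phi_i^2\le\kappa_j$ everywhere. These choices affect the data only on null events.

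\subsection{Sobolev spaces}

The space $H^s(U)$ consists of the restrictions of functions in $H^s(\R^d)$, with the quotient norm. For every $p$ there are orthonormal $\chi_1,\ldots,\chi_p\in L^2(U)$ such that
\begin{equation}\label{eq:sob}
\Big\|v-\sum_{k\le p}\langle v,\chi_k\rangle\chi_k\Big\|_{L^2(U)}\le C_0(s,U)\,p^{-s/d}\|v\|_{H^s(U)}.
\end{equation}
Indeed, multiply an extension of $v$ by a fixed smooth cutoff, truncate its Fourier series on a large cube after $p$ terms, and orthonormalize the restrictions of these $p$ modes to $U$.

\subsection{Auxiliary results}

\begin{lemma}[Bounded differences \cite{mcd}]\label{lem:mcd}
Let $F$ be a function of $m$ independent variables that changes by at most $t$ when one variable is changed. For $a>0$, each of $\Prob(F-\E F\ge a)$ and $\Prob(F-\E F\le-a)$ is at most $\exp(-2a^2/(mt^2))$.
\end{lemma}

\begin{lemma}[{\cite[Proposition 1]{U}; \cite[Lemma 6]{SU} with $c=2$}]\label{lem:matrix}
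Let $m\ge3$ and let $y_1,\ldots,y_m$ be i.i.d.\ in $\ell^2$, with $\|y_i\|\le R$ and $\|\E\,y_1\otimes y_1\|\le1$. If $m/\log m\ge256R^2$, then
\[
\Prob\Big(\Big\|\frac1m\sum_{i=1}^my_i\otimes y_i-\E\,y_1\otimes y_1\Big\|>\frac12\Big)\le\frac4{m^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:bayes}
For every $\cF_m$-measurable $\hat u$ with values in $L^2$, almost surely $r_m\le\E_\mu\|u-\hat u\|^2$. If $Y:\cX\to\R^p$ satisfies $|Y(u)-Y(v)|\le L\|u-v\|^\alpha$, then almost surely $\E_\mu|Y-\E[Y\mid\cF_m]|^2\le L^2r_m^\alpha$.
\end{lemma}

\begin{proof}
On functions of $(u,x_1,\ldots,x_m)$, the operator $\E_\mu$ is conditional expectation given the $\cF_m$-measurable variables $x_1,\ldots,x_m$. The first claim follows because the conditional mean minimizes the conditional squared error.

For the second, let $u'$ be a conditionally independent copy of $u$ given $\cF_m$. Let $v=\frac12\E[\|u-u'\|^2\mid\cF_m]$, so that $\E_\mu v=r_m$. By Jensen's inequality, the conditional variance of $Y$ is
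\[
\tfrac12\E[|Y(u)-Y(u')|^2\mid\cF_m]\le\tfrac12L^2(2v)^\alpha\le L^2v^\alpha.
\]
Apply $\E_\mu$ and use Jensen's inequality again.
\end{proof}

We also use three classical facts. An injective Borel map between standard Borel spaces has Borel image and Borel inverse (the Lusin--Souslin theorem \cite[Section 15.A]{kechris}). Borel probability measures on Polish spaces are inner regular with respect to compact sets \cite[Theorem 17.11]{kechris}. MLPs are uniformly dense in the continuous functions on any compact subset of $\R^n$ \cite{cybenko}.

\section{Proofs of Section \ref{sec:3}}

\subsection{Proof of Theorem \ref{thm:main} (Universal approximation)}\label{pf:main}

\begin{proof}
We use Theorems \ref{thm:decoder}--\ref{thm:net}, which are proved below. We may assume $B>0$. Put $\epsilon_p=Bp^{-s/d}$, take the $\chi_k$ from \eqref{eq:sob}, and let $Y(u)=(\langle\cG(u),\chi_k\rangle)_{k\le p}$. Let $\branch$ be given by Theorem \ref{thm:net} with $\epsilon=2^{-p}\epsilon_p$, and write
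\[
\xi_{p,m}^2=\E_\mu|\branch(\cE_m(u))-Y_m|^2.
\]
Since $\branch$ is bounded and MLPs are dense in $L^2(U)$, there are trunk nets with $\tau_0=0$ and $\sum_k\|\beta_k\|_\infty\|\tau_k-\chi_k\|_{L^2(U)}\le\epsilon_p$. This defines $\cN_p$.

We pass from $\cG(u)$ to $\cN_p(\cE_m(u))$ in four steps: project on the $\chi_k$, replace $Y$ by $Y_m$, replace $Y_m$ by $\branch$, and replace $\chi_k$ by $\tau_k$. By \eqref{eq:sob} and Lemma \ref{lem:bayes}, almost surely for all $m$ and $p$,
\begin{equation}\label{eq:split}
\Err_m(\cN_p)\le C_0\epsilon_p+Lr_m^{\alpha/2}+\xi_{p,m}+\epsilon_p.
\end{equation}
Lemma \ref{lem:bayes}, Theorem \ref{thm:decoder} and Fubini's theorem give $\E r_m\le8\sum_j\lambda_je^{-m/(37\kappa_j)}$. Since $\E r_m^\alpha\le(\E r_m)^\alpha$ and $\E\xi_{p,m}^2\le\epsilon_p^2$, part (a) follows with $C=C_0+2$.

For (b), Markov's inequality gives $\Prob(\sup_m\xi_{p,m}>\epsilon_p)\le4^{-p}$. Almost surely, this event occurs for only finitely many $p$. For each of those, $\limsup_m\xi_{p,m}\le2^{-p}\epsilon_p<\epsilon_p$. Hence $\xi_{p,m}\le\epsilon_p$ for all $p$ once $m$ is large. By the Borel--Cantelli lemma, the bound of Theorem \ref{thm:fixed} also holds for all large $m$. Insert both bounds into \eqref{eq:split}.
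\end{proof}

\begin{remark}[Almost sure bounds without \eqref{eq:E}]\label{rem:loglog}
For any system $(\phi_j)$, part (b) holds with the expression in parentheses replaced by
\[
8e\sum_j\lambda_j\exp\Big(-\frac m{185\,\kappa_j\log\log m}\Big).
\]
To see this, take $g=\lceil2\log k\rceil$ disjoint groups of $n=\lfloor2^k/g\rfloor$ sensors among the first $2^k$, and apply $\cD_n$ to each. By Markov's inequality and independence, with probability at least $1-k^{-2}$ some group has $\E_\mu\|u-\cD_nu\|^2\le8e\sum_j\lambda_je^{-n/(37\kappa_j)}$. This bounds $r_m$ for $2^k\le m<2^{k+1}$, and $n\ge m/(5\log\log m)$ when $k$ is large. Now apply the Borel--Cantelli lemma and \eqref{eq:split}.
\end{remark}

\begin{remark}[Centring and systems]\label{rem:vector}
Subtracting a fixed function from $u$ changes neither $\cF_m$ nor $r_m$. The theorem therefore also holds with the centred covariance.

For $\R^{d_v}$-valued inputs, define $\kappa_j$ with $|\phi_i|^2$ in place of $\phi_i^2$. The theorem then holds with $\kappa_j$ and $K$ multiplied by $d_v$. Indeed, $u$ corresponds isometrically to the scalar function $(x,c)\mapsto\sqrt{d_v}\,u_c(x)$ on the probability space $D\times\{1,\ldots,d_v\}$, where the proofs of Theorems \ref{thm:decoder} and \ref{thm:fixed} apply unchanged. Give each sensor an independent uniform label $c$. For fixed labels, a decoder that reads only the labelled components is $\cF_m$-measurable, so its error bounds $r_m$. In the proof of Theorem \ref{thm:net}, replace $d+1$ by $d+d_v$. Vector-valued outputs only change $C_0$.
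\end{remark}

\subsection{Proof of Corollary \ref{cor:rates} (Rates)}\label{pf:cor}

\begin{proof}
Since $e^{-cy}\lesssim y^{-b/\theta}$, every term of $\sum_jj^{-b}e^{-cm/j^\theta}$ is $O(m^{-b/\theta})$. Use this for $j\le m^{1/\theta}$ and drop the exponential for larger $j$. The sum is $O(m^{(1-b)/\theta})$. In the exponential case, use $\frac12j^b+cm/j\ge c'm^{b/(b+1)}$ in \eqref{eq:mean}, and $\sum_{j>n}e^{-j^b}\lesssim e^{-n^b/2}$ in \eqref{eq:as}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} (Lower bounds)}\label{pf:lower}

The obstruction is the familiar one from the coupon collector's problem: some small cells contain no sensor. We need one scalar H\"older functional that detects this on all scales.

\begin{lemma}\label{lem:spike}
Let $\cH_1,\cH_2,\ldots$ be disjoint, finite, nonempty sets of Borel functions whose union is orthonormal, and let $\Lambda_n\ge0$ be summable. Let $f_{n,m}$ be the fraction of the functions in $\cH_n$ that vanish at all of $x_1,\ldots,x_m$. There are a centred measure $\mu$ with covariance $\sum_n\frac{\Lambda_n}{|\cH_n|}\sum_{h\in\cH_n}h\otimes h$, a map $G:L^2\to\R$ with $|G(u)-G(v)|\le\|u-v\|^\alpha$, and numbers $d_n\ge0$ such that:
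\begin{enumerate}
\item[(i)] almost surely, $\E_\mu|G(u)-\widehat G(\cE_m(u))|^2\ge\sum_nd_nf_{n,m}$ for all $m$ and all Borel $\widehat G$;
\item[(ii)] $\sum_nd_nw_n\ge c'_\alpha(\sum_n\Lambda_nw_n^{1/\alpha})^\alpha$ for every nondecreasing sequence $w_n\in[0,1]$, where $c'_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\Lambda=\sum_n\Lambda_n>0$. For $t\in(0,\Lambda]$, let $n(t)$ be the index $n$ with $\sum_{i>n}\Lambda_i<t\le\sum_{i\ge n}\Lambda_i$. The function $n(t)$ is nonincreasing and takes the value $n$ on a set of length $\Lambda_n$. For $k\ge0$ put
\[
I_k=(16^{-k-1}\Lambda,16^{-k}\Lambda],\qquad a_k=|I_k|^{1/2}=4^{-k}a_0.
\]
Independently for each $k$, draw $t_k$ uniformly from $I_k$, then $h_k$ uniformly from $\cH_{n(t_k)}$, and an independent uniform sign $\sigma_k$. Let $\mu$ be the law of $u$, where
\[
u=\sum_ka_k\sigma_kh_k,\qquad G(u)=b_\alpha\sum_ka_k^\alpha\sigma_k,\qquad b_\alpha=\frac{1-4^{-\alpha}}4.
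\]
The covariance is $\sum_k|I_k|\,\E\,h_k\otimes h_k$, which equals the stated operator.

Suppose that two sequences $(\sigma_kh_k)$ and $(\sigma_k'h_k')$ first differ at index $k$. Then
\[
\|u-u'\|\ge\sqrt2a_k-2\sum_{i>k}a_i\ge\frac{a_k}2,\qquad
|G(u)-G(u')|\le\frac{2b_\alpha a_k^\alpha}{1-4^{-\alpha}}\le\Big(\frac{a_k}2\Big)^\alpha.
\]
So $G$ is well defined and $\alpha$-H\"older with constant one on the set of such sums. Extend it to $L^2$ by McShane's formula $v\mapsto\inf_u(G(u)+\|u-v\|^\alpha)$.

By Fubini's theorem, for almost every sensor sequence the identities $u(x_i)=\sum_ka_k\sigma_kh_k(x_i)$ hold almost surely. Fix such a sequence. Condition on all the $h_k$, and on the signs of those $h_k$ that are nonzero at one of $x_1,\ldots,x_m$. This determines $\cE_m(u)$, while the remaining signs stay independent and uniform. Each remaining sign contributes $b_\alpha^2a_k^{2\alpha}$ to the conditional variance of $G$. This proves (i) with
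\[
d_n=b_\alpha^2\sum_ka_k^{2\alpha}\,\Prob(n(t_k)=n).
\]

For (ii), let $W_k=w_{n(16^{-k-1}\Lambda)}$. Then $w_{n(t)}\le W_k$ on $I_k$, and $w_{n(t)}\ge W_k$ on $I_{k+1}$. Put $c_\alpha'=16^{-\alpha}b_\alpha^2$. Subadditivity of $y\mapsto y^\alpha$ gives
\[
\sum_nd_nw_n\ge b_\alpha^2\sum_ka_{k+1}^{2\alpha}W_k
\ge c'_\alpha\Big(\sum_k|I_k|W_k^{1/\alpha}\Big)^\alpha
\ge c'_\alpha\Big(\int_0^\Lambda w_{n(t)}^{1/\alpha}\,dt\Big)^\alpha.
\]
The integral equals $\sum_n\Lambda_nw_n^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $\cG(u)$ to be the constant function $G(u)$. Replacing an output by its mean over $U$ does not increase the error, so it suffices to consider scalar estimators.

Let $h_{\ell,i}$, for $\ell\ge1$ and $1\le i\le2^\ell$, be the Haar functions of the first coordinate. For fixed $\ell$ they have disjoint supports of measure $2^{-\ell}$, on which they take the values $\pm2^{\ell/2}$. Each of them vanishes at all $m$ sensors with probability
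\begin{equation}\label{eq:empty}
(1-2^{-\ell})^m\ge e^{-2m/2^\ell}.
\end{equation}

(a) Choose $\ell_j$ with $k_j<2^{\ell_j}\le2k_j$, and put $\phi_j=h_{\ell_j,j}$. These are distinct Haar functions, and
\[
k_j<2^{\ell_j}\le\kappa_j\le\sum_{\ell=1}^{\ell_j}2^\ell\le4k_j.
\]
Apply Lemma \ref{lem:spike} with $\cH_j=\{\phi_j\}$ and $\Lambda_j=\lambda_j$. By \eqref{eq:empty}, $\E f_{j,m}\ge w_j:=e^{-8m/\kappa_j}$. Take expectations in (i) and apply (ii).

(b) Let $\cH_\ell=\{h_{\ell,i}\}_{i\le2^\ell}$ and $J_\ell=\{2^\ell-1,\ldots,2^{\ell+1}-2\}$. A normalized Hadamard matrix of order $2^\ell$ turns $\cH_\ell$ into an orthonormal basis $(\phi_j)_{j\in J_\ell}$ of its span with $|\phi_j|=1$. Put
\[
\lambda'_\ell=\min_{j\in J_\ell}\lambda_j,\qquad\Lambda_\ell=2^{\ell+1}\lambda'_\ell\le2\sum_{j\in J_\ell}\lambda_j.
\]
Let $\mu_1$ and $G$ be given by Lemma \ref{lem:spike}. Let $\mu_2$ be the centred Gaussian measure with covariance $2\sum_\ell\sum_{j\in J_\ell}(\lambda_j-\lambda'_\ell)\phi_j\otimes\phi_j$. Then $\mu=\frac12(\mu_1+\mu_2)$ has the required covariance, and the squared error under $\mu$ is at least half of that under $\mu_1$. Moreover,
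\begin{equation}\label{eq:shift}
\Lambda_\ell\ge\sum_{j\in J_{\ell+1}}\lambda_j,\qquad 2^\ell>j/4\quad\text{for }j\in J_{\ell+1}.
\end{equation}
The mean-square bound follows from the lemma with $w_\ell=e^{-2m/2^\ell}$, together with \eqref{eq:empty} and \eqref{eq:shift}.

For the almost sure bound, put $w_\ell=\frac12e^{-2m/2^\ell}$ if $2^\ell\ge8m/\log m$, and $w_\ell=0$ otherwise. If $2^\ell\ge2m$, then $f_{\ell,m}\ge\frac12\ge w_\ell$ always. If $8m/\log m\le2^\ell<2m$, the number $2^\ell f_{\ell,m}$ of empty supports has mean at least $2^\ell e^{-2m/2^\ell}\ge8m^{3/4}/\log m$. It changes by at most one when a sensor moves. Lemma \ref{lem:mcd} gives
\[
\Prob(f_{\ell,m}<w_\ell)\le\exp(-32\sqrt m/\log^2m).
\]
There are at most $\log_2(2m)$ such levels. By the Borel--Cantelli lemma, almost surely $f_{\ell,m}\ge w_\ell$ for all $\ell$ once $m$ is large. Then $\Err_m(\cN)^2\ge\frac12c'_\alpha(\sum_\ell\Lambda_\ell w_\ell^{1/\alpha})^\alpha$, and \eqref{eq:shift} gives the claim with $c_\alpha=c'_\alpha/4$.
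\end{proof}

\subsection{Proof of Theorem \ref{thm:decoder} (Decoder)}\label{pf:decoder}

For an $L^2$-valued function $F$ of $x_1,\ldots,x_m$, write $\|F\|_*^2=\E\|F\|^2$, and let $\langle\cdot,\cdot\rangle_*$ be the corresponding inner product. Let $E_i$ denote integration in $x_i$, and let $\Delta_i=I-E_i$. These are commuting orthogonal projections. They give the orthogonal Hoeffding decomposition
\[
F=\sum_{S\subset\{1,\ldots,m\}}F_S,\qquad F_S=\prod_{i\in S}\Delta_i\prod_{i\notin S}E_i\,F.
\]
We say that $F$ has \emph{degree at most $r$} if it is a finite sum of square-integrable functions, each depending on at most $r$ sensors. In that case $F_S=0$ for $|S|>r$, so
\begin{equation}\label{eq:degree}
\sum_{i=1}^m\|\Delta_iF\|_*^2=\sum_S|S|\,\|F_S\|_*^2\le r\|F\|_*^2.
\end{equation}
The next proof splits a multiplication operator into creation, annihilation and preservation parts, a standard device in quantum probability \cite{meyer}.

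\begin{lemma}\label{lem:step}
Let $V=\operatorname{span}\{\phi_1,\ldots,\phi_n\}$ with $\kappa_n\le\kappa<\infty$. Put $k_x=\sum_{j\le n}\phi_j(x)\phi_j$, and let $Z=I-\frac1m\sum_ik_{x_i}\otimes k_{x_i}$ on $V$. If $F$ is $V$-valued of degree at most $r$, then $ZF$ is $V$-valued of degree at most $r+1$, and
\[
\|ZF\|_*\le(2\sqrt a+a)\|F\|_*,\qquad a=\frac{(r+1)\kappa}m.
\]
\end{lemma}

\begin{proof}
Write $Z=\frac1m\sum_iA_i$ with $A_i=I-k_{x_i}\otimes k_{x_i}$. Each $A_i$ is bounded and depends on one sensor, which proves the claim about the degree. We have $\E\,k_{x_i}\otimes k_{x_i}=I$, $\|k_x\|^2\le\kappa$ and $\kappa\ge1$. So $A_i$ is self-adjoint, and
\[
\E A_i=0,\qquad\|A_i\|\le\kappa,\qquad\E A_i^2=\E\big[\|k_{x_i}\|^2k_{x_i}\otimes k_{x_i}\big]-I\preceq\kappa I.
\]
For any square-integrable $V$-valued $G$, the function $E_iG$ does not depend on $x_i$. Hence $E_iA_iE_i=0$ and $\|A_iE_iG\|_*^2\le\kappa\|G\|_*^2$. The first identity gives
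\[
A_i=\Delta_iA_iE_i+E_iA_i\Delta_i+\Delta_iA_i\Delta_i.
\]
Take $G=ZF$. Then
\[
m\|G\|_*^2=\sum_i\langle\Delta_iG,A_iE_iF\rangle_*+\sum_i\langle A_iE_iG,\Delta_iF\rangle_*+\sum_i\langle\Delta_iG,A_i\Delta_iF\rangle_*.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:degree}, the three sums are at most $\|F\|_*\|G\|_*$ times $\sqrt{(r+1)m\kappa}$, $\sqrt{rm\kappa}$ and $\kappa\sqrt{r(r+1)}$, respectively. These three numbers add up to at most $m(2\sqrt a+a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decoder}]
Let $P_t$ be the orthogonal projection onto $V_t$, and put $Q_t=I-P_t$ and $Z_t=P_t-\widehat P_t$. By induction, $v_{t+1}\in V_{t+1}\subset V_t$. Therefore \eqref{eq:decoder} gives
\[
u-v_t=Q_tu+Z_t(u-v_{t+1}).
\]
Since $u-v_m=u=Q_mu$, it follows that
\begin{equation}\label{eq:expand}
u-\cD_mu=\sum_{q=0}^{m-1}Z_1\cdots Z_q\,Q_{q+1}u.
\end{equation}

We claim that every deterministic $f\in L^2$ satisfies
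\begin{equation}\label{eq:chain}
\|Z_1\cdots Z_qf\|_*\le2^{-q}\|f\|.
\end{equation}
This is clear if $q=0$ or $V_q=\{0\}$. Otherwise put $a_t=(q-t+1)/(25t)$ for $1\le t\le q$. The function $Z_qf$ is an average of $m$ independent centred $V_q$-valued terms. It has degree at most one, and
\[
\|Z_qf\|_*^2\le\frac1m\int f^2\sum_{\phi_j\in V_q}\phi_j^2\,d\rho\le a_q\|f\|^2.
\]
Now apply Lemma \ref{lem:step} for $t=q-1,\ldots,1$, with $V=V_t$ and $\kappa=m/(25t)$. At step $t$, the function $Z_{t+1}\cdots Z_qf$ takes values in $V_{t+1}\subset V_t$ and has degree at most $q-t$. We obtain
\[
\|Z_1\cdots Z_qf\|_*\le\|f\|\prod_{t=1}^q\sqrt{a_t}\,\prod_{t=1}^q(2+\sqrt{a_t}).
\]
The first product equals $5^{-q}$. Also,
\[
\frac1q\sum_{t=1}^q\sqrt{a_t}\le\frac1{5\sqrt q}\sum_{t=1}^qt^{-1/2}\le\frac25.
\]
By the arithmetic--geometric mean inequality, the second product is at most $(12/5)^q$. As $12/25<1/2$, this proves \eqref{eq:chain}.

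From \eqref{eq:expand}, \eqref{eq:chain} and the Cauchy--Schwarz inequality,
\[
\E\|u-\cD_mu\|^2\le\Big(\sum_{q\ge0}2^{-q}\|Q_{q+1}u\|\Big)^2
\le2\sum_{q\ge0}2^{-q}\|Q_{q+1}u\|^2
=2\sum_j\langle u,\phi_j\rangle^2\sum_{\substack{q\ge0\\q+1>m/(25\kappa_j)}}2^{-q}.
\]
The inner sum is at most $4\cdot2^{-m/(25\kappa_j)}$, and $(\log2)/25>1/37$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed} (Fixed sensors)}\label{pf:fixed}

\begin{proof}
\emph{Step 1: optimal linear decoding.} Let $\gamma=(\gamma_j)$ be nonnegative, nonincreasing and summable, and put $y_\gamma(x)=(\sqrt{\gamma_j}\phi_j(x))_j$. Summation by parts and $\kappa_j\le Kj$ give
\begin{equation}\label{eq:abel}
\|y_\gamma(x)\|_{\ell^2}^2\le K\sum_j\gamma_j.
\end{equation}
Let $\Pi_\gamma$ be the orthogonal projection of $\ell^2$ onto $\{y_\gamma(x_1),\ldots,y_\gamma(x_m)\}^\perp$. Let $W_\gamma:\ell^2\to L^2$ send the $j$-th unit vector to $\sqrt{\gamma_j}\phi_j$. We claim that
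\begin{equation}\label{eq:F}
F_\gamma:=\|W_\gamma\Pi_\gamma\|_{HS}^2=\min_{b_1,\ldots,b_m\in L^2}\sum_j\gamma_j\Big\|\phi_j-\sum_{i=1}^m\phi_j(x_i)b_i\Big\|^2.
\end{equation}
Indeed, the sum equals $\|W_\gamma-\sum_ib_i\otimes y_\gamma(x_i)\|_{HS}^2$, and the operators subtracted here are exactly those that vanish on the range of $\Pi_\gamma$. The sum is continuous in $(b_i)$, so the minimum is also an infimum over a fixed countable set. In particular, $F_\gamma$ is measurable.

For fixed sensors, $\cD_m$ has the form $f\mapsto\sum_if(x_i)b_i$. Applying Theorem \ref{thm:decoder} to each $\phi_j$ yields
\begin{equation}\label{eq:EF}
\E F_\gamma\le8\sum_j\gamma_je^{-m/(37Kj)}.
\end{equation}

Under \eqref{eq:E}, the coefficients $\langle u,\phi_j\rangle$ are orthogonal in $L^2(\mu)$. By \eqref{eq:abel}, the series $\sum_j\langle u,\phi_j\rangle\phi_j(x)$ converges in $L^2(\mu)$ for every $x$. It also converges to $u(x)$ in $L^2(\mu\otimes\rho)$, so its sum is $u(x)$ for almost every $x$. For $\gamma=\lambda$ and almost all sensors, the sum in \eqref{eq:F} therefore equals $\E_\mu\|u-\sum_iu(x_i)b_i\|^2$. Lemma \ref{lem:bayes} gives
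\begin{equation}\label{eq:rF}
r_m\le F_\lambda\quad\text{almost surely}.
\end{equation}

\emph{Step 2: capping the spectrum.} Let $n=\lfloor m/(512K\log m)\rfloor$, which is positive for large $m$, and let $\Sigma=\sum_{j>n}\lambda_j$. Fix $t>\Sigma/n$, and from now on let
\[
\gamma_j=\frac{t\lambda_j}{t+\lambda_j}\le\min(t,\lambda_j).
\]
Deleting a sensor adds a projection of rank at most one to $\Pi_\gamma$. Since $\|W_\gamma\|^2\le t$, it increases $F_\gamma$ by an amount in $[0,t]$. Moving one sensor therefore changes $F_\gamma$ by at most $t$. For $j\le n$ we have $e^{-m/(37Kj)}\le m^{-13}$. By Lemma \ref{lem:mcd} and \eqref{eq:EF}, with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:Fg}
F_\gamma\le8\sum_{j>n}\lambda_je^{-m/(37Kj)}+8nt\,m^{-13}+t\sqrt{m\log m}.
\end{equation}

\emph{Step 3: removing the cap.} We apply matrix concentration to the whole weighted sequence of eigenfunctions, as in \cite{KU,U}. By \eqref{eq:abel}, the vectors $y_i=t^{-1/2}y_\gamma(x_i)$ satisfy $\|y_i\|^2\le K(n+\Sigma/t)\le2Kn$. Also $\E\,y_i\otimes y_i=\operatorname{diag}(\gamma_j/t)\preceq I$. Lemma \ref{lem:matrix} applies, because $m/\log m\ge512Kn$. Vectors $\eta$ in the range of $\Pi_\gamma$ are orthogonal to all the $y_i$. So with probability at least $1-4m^{-2}$, all such $\eta$ satisfy
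\begin{equation}\label{eq:null}
\sum_j\frac{\gamma_j}t\eta_j^2\le\frac12\|\eta\|^2.
\end{equation}

Let $S=\operatorname{diag}(\sqrt{1+\lambda_j/t})$. Then $y_\lambda=Sy_\gamma$ and $W_\lambda=W_\gamma S$. If $\xi$ is in the range of $\Pi_\lambda$, then $\eta=S\xi$ is in the range of $\Pi_\gamma$, and \eqref{eq:null} gives
\[
\|\xi\|^2=\sum_j\Big(1-\frac{\gamma_j}t\Big)\eta_j^2\ge\frac12\|\eta\|^2.
\]
Thus $\|S\Pi_\lambda\|^2\le2$, and
\begin{equation}\label{eq:two}
F_\lambda=\|W_\gamma\Pi_\gamma S\Pi_\lambda\|_{HS}^2\le2F_\gamma.
\end{equation}

\emph{Step 4: conclusion.} For $m\ge m_1(K)$ we have $16m^{-13}+2\sqrt{m\log m}/n\le m^{-1/4}$. By \eqref{eq:rF}, \eqref{eq:Fg} and \eqref{eq:two}, with probability at least $1-5m^{-2}$,
\[
r_m\le16\sum_{j>n}\lambda_je^{-m/(37Kj)}+nt\,m^{-1/4}.
\]
These events decrease as $t\downarrow\Sigma/n$, so we may replace $nt$ by $\Sigma$. Finally, $j>n$ is equivalent to $j>m/(512K\log m)$, and for such $j$ we have $m^{-1/4}\le e^{-m/(2048Kj)}$. This proves the theorem.
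\end{proof}

\subsection{Proof of Theorem \ref{thm:net} (One network for all $m$)}\label{pf:net}

\begin{proof}
\emph{Step 1: a common feature space.} Let $g_1,g_2,\ldots$ enumerate the functions $z\mapsto\tanh(w\cdot z+c)$ on $\R^{d+1}$ with rational $w$ and $c$. The integrals $\int g_k\,d\pi$ determine a probability measure $\pi$. Indeed, dominated convergence determines them for all real $w$ and $c$. The limit of $\tanh(n(w\cdot z+c)+\sqrt n)$ as $n\to\infty$ then determines the measure of every closed half-space, and the Cram\'er--Wold theorem applies.

Let $\cS$ be the disjoint union of $L^2$ and of the spaces of $m$-point subsets of $\R^{d+1}$, $m\in\N$. Identifying a finite set with its lexicographically ordered tuple makes $\cS$ a standard Borel space. To a finite set we attach its uniform measure. To $u\in L^2$ we attach the law of $(x,u(x))$ under $\rho$, which has no atoms and determines $u$. Distinct elements of $\cS$ thus receive distinct measures $\pi$. Hence
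\[
T:\cS\to\mathbb I:=[-1,1]^{\N},\qquad T=\Big(\int g_k\,d\pi\Big)_{k\in\N},
\]
is injective. It is continuous on each component, because each $g_k$ is Lipschitz. By the Lusin--Souslin theorem, it has Borel image and Borel inverse.

The sensors are almost surely distinct. Put $T_m=T(\cE_m(u))$ and $T_\infty=T(u)$. The strong law of large numbers, applied for fixed $u$, gives $T_m\to T_\infty$ almost surely in the product topology. So $u$ is measurable with respect to the completion of $\sigma(\bigcup_m\cF_m)$. By martingale convergence, $Y_m\to Y_\infty:=Y(u)$ almost surely.

\emph{Step 2: one Borel predictor.} Let $Y^R$ be the coordinatewise truncation of $Y$ to $[-R,R]^p$. Doob's inequality gives
\[
\E\sup_m\big|\E[Y-Y^R\mid\cF_m]\big|^2\le4\,\E|Y-Y^R|^2\to0\qquad(R\to\infty).
\]
For the first assertion we may therefore assume that $Y$ takes values in $[-R,R]^p$.

Permuting the first $m$ measurements does not change their joint law with $u$. So $Y_m$ has a version that is a Borel function of the set $\cE_m(u)$, with values in $[-R,R]^p$. These functions, together with $Y$, define a Borel function on $\cS$. Compose it with $T^{-1}$ and extend by zero. We obtain a Borel map $F:\mathbb I\to[-R,R]^p$ such that almost surely
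\[
Y_m=F(T_m)\qquad\text{for all }m\in\overline\N:=\N\cup\{\infty\}.
\]

\emph{Step 3: one continuous predictor.} Give $\overline\N$ the topology of the one-point compactification. By Step 1, the path $m\mapsto(T_m,Y_m)$ is almost surely an element of the Polish space $C(\overline\N;\mathbb I\times[-R,R]^p)$. By Step 2, it almost surely lies in the Borel set of paths that stay in the graph of $F$. Given $\delta>0$, this Borel set contains a compact set $\mathcal K$ of probability at least $1-\delta$.

The image of $\mathcal K\times\overline\N$ under evaluation is a compact subset of the graph of $F$. Its projection $\mathbb I_0\subset\mathbb I$ is compact, and the restriction of $F$ to $\mathbb I_0$ is continuous because its graph is compact. By Tietze's theorem, this restriction has a continuous extension $\widetilde F:\mathbb I\to[-R,R]^p$. With probability at least $1-\delta$, we then have $\widetilde F(T_m)=Y_m$ for all $m$ simultaneously.

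\emph{Step 4: the network.} The function $\widetilde F$ is uniformly continuous on $\mathbb I$, so it is a uniform limit of continuous functions of finitely many coordinates. Hence there are $H\in\N$ and an MLP $\Phi:\R^{Hp}\to\R^p$ with $|\widetilde F(t)-\Phi(t_1,\ldots,t_{Hp})|\le\delta$ on $\mathbb I$. Choose
\[
\Psi_c(x)=(x,0),\quad\Psi_v(v)=(0,v),\quad\tilde\omega^{(\ell)}=0,\quad\tilde\nu^{(\ell)}=(g_{(\ell-1)p+1},\ldots,g_{\ell p}).
\]
All softmax weights equal $1/m$, so the heads compute the first $Hp$ coordinates of $T_m$ exactly. The resulting branch net has bounded range. The quantity $\sup_m|\branch(\cE_m(u))-Y_m|$ is at most $\delta$ with probability at least $1-\delta$, and at most $\delta+2R\sqrt p$ almost surely. Taking $\delta$ small proves the first assertion.

For the second, return to the original $Y$. By Step 1, $|\branch(\cE_m(u))-Y_m|^2$ converges almost surely to a function of $u$ alone. By the first assertion, the integral of this limit is at most $\epsilon^2$, and for almost every sensor sequence the supremum over $m$ is $\mu$-integrable. Dominated convergence with respect to $\mu$ completes the proof.
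\end{proof}

\end{document}
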